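# The Seven Open Cases of the Line Traveling Salesman and Repairman Problem with Collaboration

Claude

*Autonomous unpublished manuscript*

## Abstract

A server moves on a line at unit speed and has to meet $n$ cooperating clients that move at speed $v$. Golak, Fliedner and Sörensen classified the makespan and total completion time versions of this problem and left seven entries of their table open. We settle all seven.

With zero processing times and fast clients ($v\ge1$), the total completion time can be minimized in $O(n^4)$ arithmetic operations under arbitrary time windows. With general processing times, this objective is strongly NP-hard for every fixed rational $v>0$, even without time constraints. With zero processing times, slow clients ($v<1$) and only release times, the makespan can be minimized in $O(n^2)$ operations.

We prove two further results for the total completion time with zero processing times and no time constraints. Some optimal solution has a wait-free server, as those authors conjectured. For slow clients, with $v$ part of the input, the problem is NP-hard, although it is polynomially solvable for stationary clients.

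## 1 Introduction and problem statement

When a warehouse robot collects goods from other robots in an aisle, the suppliers can drive towards it. The meeting places then become decisions of the planner. Golak, Fliedner and Sörensen [1] formalized this situation as follows.

There is a set $A$ of $n$ *clients*. Client $a$ appears at position $s(a)\in\mathbb R$ at its *release time* $r(a)\ge0$. It has a *deadline* $d(a)\ge r(a)$ and a *processing time* $\tau(a)\ge0$. Clients move at speed at most $v>0$. The *server* starts at the origin at time $0$ and moves at speed at most $1$.

A solution consists of an order $\sigma_1,\dots,\sigma_n$ of the clients and a *rendezvous* $(t_i,x_i)$ with each $\sigma_i$. The completion times are $c_i=t_i+\tau(\sigma_i)$. With $c_0=x_0=0$, the solution is *feasible* if, for all $i$,
$$t_i\ge c_{i-1}+|x_i-x_{i-1}|\qquad\text{and}\qquad r(\sigma_i)+|x_i-s(\sigma_i)|/v\le t_i\le d(\sigma_i).$$
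The *Line Traveling Salesman Problem with collaboration* (CLTSP) minimizes the makespan $c_n+|x_n|$. The *Line Traveling Repairman Problem with collaboration* (CLTRP) minimizes $\sum_i c_i$. The server is *wait-free* if the first inequality above always holds with equality.

The problem versions differ in three respects:

- **(A)** Clients are *fast* ($v\ge1$) or *slow* ($v<1$).
- **(B)** There are no time constraints ($r\equiv0$, $d\equiv\infty$), only release times, only deadlines, or general time windows.
- **(C)** Processing times are zero or general.

**Previous work:** The closest work is [1]. For the CLTRP, its only algorithm is a dynamic program for slow clients with deadlines and zero processing times, stated to run in pseudo-polynomial time. For fast clients with zero processing times, all four versions of the CLTRP are left open. We know of no later progress on the open cases of [1].

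For stationary clients with zero processing times, the repairman problem without time constraints is polynomially solvable [2, 3]. Psaraftis et al. [4] minimize the makespan under release times in quadratic time. Hassoun et al. [5] give a polynomial makespan algorithm for equal-speed targets with release times and prescribed trajectories. Our CLTSP algorithm adapts the outside-in dynamic program of [4]. Other borrowed ideas are credited where they are used.

**Our contribution:** Table 1 lists the results. The two main ones concern the CLTRP with zero processing times. For fast clients it is polynomially solvable even with time windows (Theorem 6). For slow clients it is NP-hard even without time constraints, where $v$ is part of the input as in [1] (Theorem 9). This hardness cannot be inherited from the stationary problem, which is easy. We also prove the wait-free conjecture of [1, Section 4] (Theorem 1).

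*Table 1: Comparison with [1].*

| Problem | Processing | Clients | Time constraints | Status in [1] | This paper |
|---|---|---|---|---|---|
| CLTRP | zero | fast | all four versions | open (four entries) | $O(n^4)$, Thm. 6 |
| CLTRP | zero | slow | none | pseudo-polynomial | NP-hard ($v$ in the input), Thm. 9 |
| CLTRP | general | slow, fast | none | open | strongly NP-hard, Thm. 10 |
| CLTRP | general | fast | release times | open | strongly NP-hard, Thm. 10 |
| CLTRP | general | slow | release times | binary NP-hard | strongly NP-hard, Thm. 10 |
| CLTSP | zero | slow | release times | open | $O(n^2)$, Thm. 4 |

Section 2 derives the structure of optimal solutions. Sections 3 and 4 contain the algorithms, and Section 5 the lower bounds.

**Basic notation.** Let $L=\{a: s(a)\le0\}$ and $R=\{a:s(a)>0\}$. A *trajectory* is a $1$-Lipschitz function $x(t)$ with $x(0)=0$, and $t(a)$ denotes the time of the rendezvous with $a$. Inputs are rational, and running times count arithmetic operations and comparisons. For a fixed order, both problems are linear programs. Hence every feasible instance has an optimal solution.

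## 2 Structural properties of optimal solutions

Processing times are zero throughout this section.

### 2.1 The CLTRP without time constraints

Clients at the origin are served at time $0$, so we discard them. Put
$$q=\frac{1-v}{1+v}\in(-1,1),\qquad \delta(a)=\frac{|s(a)|}{1+v},$$
and call $\delta(a)$ the *depth* of $a$.

A *zigzag* with $K\ge 0$ turns is a trajectory made of $K+1$ unit-speed legs in alternating directions. The first $K$ legs have durations $\ell_1,\dots,\ell_K>0$, and the last leg is unbounded. Two consecutive rendezvous can always be joined by at most two such legs. It therefore suffices to consider zigzags along which every client is served as early as possible.

A client $a\in R$ is then served at the first time with $x(t)+vt=s(a)$, and symmetrically for $L$. Suppose the server has so far spent time $T^+$ heading to the side of $a$ and time $T^-$ heading the other way. The condition reads $T^+-qT^-=\delta(a)$, so
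$$t(a)=\delta(a)+(1+q)T^-. \tag{1}$$
We call the value of $T^-$ at the rendezvous the *delay* of $a$. By (1), the CLTRP asks for the minimum total delay.

Let $X_{-1}=X_0=0$ and $X_k=X_{k-2}+\ell_k$. Define the *reach* $\rho_k$ of leg $k\le K$ by
$$X_k=\rho_k+qX_{k-1}. \tag{2}$$
Thus $\rho_k$ is the value of $T^+-qT^-$ at the end of leg $k$, for the side to which that leg heads. Set $X_{K+1}=\rho_{K+1}=\rho_{K+2}=\infty$, where index $K+2$ continues the alternation of sides.

Let $k=k(a)$ be the least index on the side of $a$ with $\rho_k\ge\delta(a)$. Then
$$\operatorname{delay}(a)=\begin{cases}X_{k-1},&q\ge0,\\ \min\{X_{k-1},\,(\delta(a)-X_{k-2})/|q|\},&q<0.\end{cases}\tag{3}$$
Indeed, for $q\ge0$ the quantity $T^+-qT^-$ grows only on legs heading to the side of $a$. So $a$ is served on leg $k$, or never if $k=K+2$. For $q<0$ the quantity always grows. Then $a$ may already be served on leg $k-1$, during which $T^+=X_{k-2}$. Formula (3) remains valid if some legs have duration zero.

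Call turn $k$ *tight* if some client has $k(a)=k$ and $\delta(a)=\rho_k$. Such a client is served exactly at the turn.

**Theorem 1.** *If there are zero processing times and no time constraints, then for every $v>0$ the CLTRP has an optimal zigzag whose turns are all tight. In particular, it has an optimal solution with a wait-free server.*

*Proof.* Among the optimal zigzags with the fewest turns, choose one with the most tight turns. Suppose that turn $k$ is not tight. We vary $\rho_k$ and keep all other reaches fixed. By (2), all $X_h$ and $\ell_h$ with $h\le K$ are affine functions of $\rho_k$.

A sufficiently small increase of $\rho_k$ changes no index $k(a)$ and keeps all durations positive. We can also decrease $\rho_k$ by a positive amount, without changing any index, until turn $k$ becomes tight or some leg vanishes. One of these events occurs, because $\ell_k$ decreases at unit rate.

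On the resulting interval of values of $\rho_k$, the total delay is concave by (3). It attains its minimum at an interior point, so it is constant. The lower endpoint therefore gives an optimal zigzag. This zigzag has fewer turns, or the same number of turns and more tight ones, a contradiction.

A zigzag with tight turns moves at unit speed and changes direction only at rendezvous. Hence the server is wait-free. ∎

### 2.2 The CLTRP with fast clients and time windows

Assume $v>1$. The earliest time at which $a$ can be at position $x$ is
$$\varphi_a(x)=r(a)+|x-s(a)|/v.$$
Define the $k$-th *level* $\psi_k(x)$ as the $k$-th smallest of the $n$ values $\varphi_a(x)$, and let $\psi_0\equiv0$. Every level is $(1/v)$-Lipschitz.

For $k\ge1$, the graph of $\psi_k$ is contained in $2n$ lines of slope $\pm1/v$. The functions $\psi_k(x)\pm x/v$ are monotone, so the graph meets each of these lines in a connected set. Thus $\psi_k$ has at most $2n$ linear pieces.

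Let $I_k$ be the set of all $x$ such that
$$|x-s(a)|\le v\,(d(a)-r(a))+|\psi_k(x)-d(a)|\quad\text{whenever } d(a)<\infty. \tag{4}$$
The functions $x\pm|\psi_k(x)-d(a)|$ are continuous and increasing. Hence $I_k$ is a closed interval, possibly empty or unbounded.

The next lemma removes the order of the clients from the problem. Its treatment of deadlines starts from an observation in the proof of [1, Theorem 7].

**Lemma 2.** *If there are zero processing times and time windows, and if $v>1$, then the CLTRP is equivalent to minimizing $\sum_{k=1}^n\psi_k(x_k)$ subject to $x_0=0$ and*
$$x_k\in I_k,\qquad |x_k-x_{k-1}|\le\psi_k(x_k)-\psi_{k-1}(x_{k-1})\qquad(1\le k\le n). \tag{5}$$

*Proof.* Fix a trajectory. Since $v>1$, each function $t-\varphi_a(x(t))$ is strictly increasing and has a unique zero. This zero is the earliest time at which $a$ can be served, so we may take it as $t(a)$.

Likewise, $t-\psi_k(x(t))$ has a unique zero. It is non-negative exactly when at least $k$ clients have $t(a)\le t$. So the $k$-th rendezvous is the unique point where the trajectory meets the curve $t=\psi_k(x)$.

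Suppose the deadlines are met. Then $\varphi_a(x(d(a)))\le d(a)$ for every finite deadline. Consequently,
$$|x(t)-s(a)|\le v(d(a)-r(a))+|t-d(a)|\quad\text{for all }t.$$
Hence the rendezvous positions satisfy (5).

Conversely, let $x_1,\dots,x_n$ satisfy (5). There is a trajectory through the points $(\psi_k(x_k),x_k)$, and by uniqueness these points are its rendezvous. At the rendezvous with $a$ we have $|x_k-s(a)|=v(t(a)-r(a))$. If $d(a)$ is finite, (4) gives $v(t(a)-d(a))\le|t(a)-d(a)|$. As $v>1$, this forces $t(a)\le d(a)$. ∎

### 2.3 The CLTSP with release times

Let $\theta(a)=r(a)+|s(a)|/v$ be the earliest time at which $a$ can reach the origin. Put $\varepsilon(a)=1$ on $R$ and $\varepsilon(a)=-1$ on $L$. The *ray* of $a$ is the path
$$z_a(t)=\varepsilon(a)\,v\,(\theta(a)-t),\qquad t\ge r(a).$$
Sort each of $L$ and $R$ by non-increasing $\theta$.

**Lemma 3.** *If there are zero processing times and only release times, then the CLTSP has an optimal solution of the following form. A prefix of $L$ and a prefix of $R$ are served on their rays, each in sorted order. All other clients are served at the origin at the end.*

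*Proof.* Take an optimal trajectory with makespan $C$. Clients with $\theta(a)\le C$ can be served at the origin at time $C$.

Let $\theta(a)>C$. The continuous function $\varepsilon(a)x(t)+vt$ is at least $v\theta(a)$ at time $t(a)$ and smaller than $v\theta(a)$ at time $C$. Serve $a$ instead at the last time in $[0,C]$ at which the function equals $v\theta(a)$. This time is at least $t(a)\ge r(a)$, so the new rendezvous lies on the ray.

All clients of one side use the same function. By continuity, its last visit to a larger value precedes its last visit to a smaller value above $vC$. This gives the sorted order. ∎

## 3 An algorithm for the Line Traveling Salesman Problem with collaboration

Consider slow clients with release times and zero processing times. A server that is at position $x$ at time $t$ can be on the ray of $b$ at time $t'$ if and only if $t'\ge r(b)$ and $|z_b(t')-x|\le t'-t$. Since $v<1$, this is equivalent to
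$$t'\ge \operatorname{next}(t,x,b):=\max\left\{r(b),\ \frac{t-\varepsilon(b)x+v\theta(b)}{1+v},\ \frac{t+\varepsilon(b)x-v\theta(b)}{1-v}\right\}.$$

A state $S=(i,j,e)$ records that the first $i$ clients of $L$ and the first $j$ clients of $R$ have been served on their rays. The latest of them, $b(S)$, belongs to $e\in\{L,R\}$. Each state stores a time $D(S)$ and a position $P(S)$. Both are zero in the initial state, in which no client has been served.

The predecessors of $S$ are the at most two states with the same served clients except $b(S)$. We compute
$$D(S)=\min_{S'\text{ predecessor of }S}\operatorname{next}\bigl(D(S'),P(S'),b(S)\bigr),\qquad P(S)=z_{b(S)}(D(S)). \tag{6}$$
Let $\theta(S)$ be the largest $\theta(a)$ among the clients not served in $S$, or $0$ if there are none. *Algorithm 1* evaluates (6) and returns
$$\min_S\ \max\{D(S)+|P(S)|,\ \theta(S)\}. \tag{7}$$

**Theorem 4.** *If there are zero processing times and only release times, and if the clients are slow, then Algorithm 1 solves the CLTSP in $O(n^2)$ time.*

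*Proof. Time complexity.* After sorting, each of the $O(n^2)$ states takes constant time.

*Correctness.* Since $v<1$, the server can follow a ray. An earlier arrival on a ray therefore dominates every later one. By induction, $D(S)$ is the earliest time at which $S$ can be attained when both lists are served in sorted order. The term of $S$ in (7) is then the least makespan among the solutions of Lemma 3 that leave $S$ for the origin. By that lemma, the minimum over $S$ is optimal. ∎

## 4 An algorithm for the Line Traveling Repairman Problem with collaboration

Consider fast clients with time windows and zero processing times. Assume first that $v>1$. We solve the problem of Lemma 2 by a dynamic program whose entries are functions.

The maps $f_k^\pm(x)=x\pm\psi_k(x)$ are increasing bijections of $\mathbb R$. The inequality in (5) says that $\mathrm{lo}_k(x_k)\le x_{k-1}\le \mathrm{hi}_k(x_k)$, where
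$$\mathrm{lo}_k=(f^-_{k-1})^{-1}\circ f^-_k,\qquad \mathrm{hi}_k=(f^+_{k-1})^{-1}\circ f^+_k.$$
Both maps are continuous, piecewise linear and strictly increasing. Since $\psi_{k-1}\le\psi_k$, we have $\mathrm{lo}_k(x)\le x\le\mathrm{hi}_k(x)$. Together, $\psi_k$, $\mathrm{lo}_k$ and $\mathrm{hi}_k$ have at most $6n$ breakpoints.

Let $V_0=0$ on the domain $\{0\}$. For $k\ge1$, define the *window*
$$W_k(x)=[\mathrm{lo}_k(x),\mathrm{hi}_k(x)]\cap\operatorname{dom}V_{k-1}.$$
For all $x\in I_k$ with a non-empty window, let
$$V_k(x)=\psi_k(x)+\min_{y\in W_k(x)}V_{k-1}(y). \tag{8}$$
By Lemma 2, the instance is infeasible if some domain is empty, and otherwise the optimum is $\min V_n$.

The minimum in (8) is attained at an end of the window or at a breakpoint of $V_{k-1}$. By induction, each $V_k$ is continuous and piecewise linear on a compact interval. The difficulty is that the number of pieces might grow by a constant factor in every step. The next lemma excludes this.

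**Lemma 5.** *For $k\ge1$, the function $V_k$ has $O(nk^2)$ breakpoints.*

*Proof.* Let $y^*(x)$ be the smallest minimizer in (8). We claim that $y^*$ is non-decreasing. Suppose that $x<x'$ and $y^*(x')<y^*(x)$. Both ends of the window are non-decreasing, so both minimizers lie in both windows. Then
$$V_{k-1}(y^*(x))<V_{k-1}(y^*(x'))\le V_{k-1}(y^*(x)),$$
a contradiction.

Let $N_k$ be the least number of intervals in a partition of $\operatorname{dom}V_k$ such that $V_k$ is convex on each of them. Let $b_k$ be the number of breakpoints of $V_k$.

Take such a partition for $V_{k-1}$. The preimages of its members under $y^*$ are intervals. Cut them further at the breakpoints of $\psi_k$, $\mathrm{lo}_k$ and $\mathrm{hi}_k$. This partitions $\operatorname{dom}V_k$ into at most $N_{k-1}+6n$ intervals.

Let $E$ be one of them. Then $y^*(E)$ lies in a closed interval $F$ on which $V_{k-1}$ is convex. So for $x\in E$ we may restrict (8) to $y\in F$. The set
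$$\{(x,y)\in E\times F:\ \mathrm{lo}_k(x)\le y\le\mathrm{hi}_k(x)\}$$
is convex, and $\psi_k$ is affine on $E$. Partial minimization preserves convexity, so $V_k$ is convex on $E$. It follows that $N_k\le N_{k-1}+6n$, and hence $N_k\le1+6nk$.

Next, let $y^\circ$ be the smallest minimizer of $V_{k-1}$ on $F$. By convexity, for $x\in E$,
$$y^*(x)=\operatorname{median}\{\mathrm{lo}_k(x),\,y^\circ,\,\mathrm{hi}_k(x)\}.$$
Thus $E$ splits into at most three subintervals, on each of which $y^*$ is either constant, or affine and strictly increasing.

Suppose $V_k$ has a breakpoint $x$ in the interior of such a subinterval. Then $y^*$ is strictly increasing there, and $y^*(x)$ is a breakpoint of $V_{k-1}$. Since $y^*$ is monotone on the whole domain, distinct such $x$ give distinct breakpoints of $V_{k-1}$. Adding the endpoints of the subintervals, we get
$$b_k\le b_{k-1}+3(1+6nk),$$
and the lemma follows. ∎

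*Algorithm 2* computes $V_1,\dots,V_n$ as sorted lists of maximal linear pieces. It then traces a minimizer of $V_n$ back through (8).

For $v=1$, Algorithm 2 instead uses the coordinates $u=t+x$ and $w=t-x$. The server's possible moves are those that decrease neither coordinate. Client $a$ can reach exactly the quadrant $u\ge r(a)+s(a)$, $w\ge r(a)-s(a)$.

Form the grid whose $u$-coordinates are $0$ and the positive values $r(a)+s(a)$, and whose $w$-coordinates are $0$ and the positive values $r(a)-s(a)$. Direct its edges towards larger coordinates. An edge serves the clients whose quadrant contains its head but not its tail, at the time $(u+w)/2$ of its head. Its cost is the sum of these service times, and it is deleted if one of them is late. The algorithm returns a shortest path from $(0,0)$ to the opposite corner, or reports infeasibility if there is none.

**Theorem 6.** *If there are zero processing times and time windows, and if the clients are fast, then Algorithm 2 solves the CLTRP in $O(n^4)$ time. All numbers it computes have polynomial encoding length.*

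*Proof. Time complexity.* Let $v>1$. All levels can be found in $O(n^3\log n)$ time by sorting the values $\varphi_a$ at the $O(n^2)$ crossings of the $2n$ lines. Each interval $I_k$ takes $O(n^2)$ time.

To evaluate (8), sweep $x$ from left to right. An event occurs at each breakpoint of $\psi_k$, $\mathrm{lo}_k$ or $\mathrm{hi}_k$. An event also occurs when $\mathrm{lo}_k(x)$ or $\mathrm{hi}_k(x)$ passes a breakpoint or domain endpoint of $V_{k-1}$. There are $O(b_{k-1}+n)$ events, and merging sorted lists produces them in order.

Breakpoints enter and leave the window in the same order. The standard sliding-window queue therefore maintains their least value in amortized constant time. Between two events, $V_k-\psi_k$ is the minimum of this value and of two affine functions, namely the values of $V_{k-1}$ at the ends of the window. So step $k$, including the merging of collinear pieces, takes $O(b_{k-1}+n)$ time. The same bound holds for one step of the traceback. By Lemma 5, the total is $O(n^4)$.

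For the encoding length, fix one linear piece on each of the levels $1,\dots,k$. The first $k$ constraints in (5) then define a polytope of polynomial encoding length, on which $\sum_{h\le k}\psi_h(x_h)$ is affine. The graph of $V_k$ is the lower envelope of the images of these polytopes under the map to $(x_k,\sum_{h\le k}\psi_h(x_h))$. Hence every piece of $V_k$ lies on a line through the images of two vertices, and the ends of the graph are images of vertices. Pieces and breakpoints therefore have polynomial encoding length.

For $v=1$, the grid is acyclic and has $O(n^2)$ edges. Each edge is evaluated in $O(n)$ time.

*Correctness.* For $v>1$, this is Lemma 2. For $v=1$, fix an order of the clients. Choosing
$$u_i=\max\{u_{i-1},\,r(\sigma_i)+s(\sigma_i)\},\qquad w_i=\max\{w_{i-1},\,r(\sigma_i)-s(\sigma_i)\}$$
with $u_0=w_0=0$ minimizes all rendezvous times simultaneously. These points lie on a directed grid path, which serves every client no later. Conversely, every path to the opposite corner that avoids the deleted edges is a feasible solution of the same cost. ∎

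## 5 Complexity lower bounds

### 5.1 Slow clients with zero processing times

We first show that the CLTRP can express certain *half-products*. These are quadratic functions of binary variables in which the pair $h<j$ has a coefficient of the form $\alpha_h\beta_j$.

Badics and Boros [6] proved that minimizing a half-product is NP-hard, and we borrow the familiar idea of expressing a partition problem as a square. Their theorem does not apply directly, for two reasons. Our coefficients $\beta_j$ come from numbers of clients, which must be polynomially bounded. In addition, our ratios $\alpha_j/\beta_j$ must grow rapidly. Lemma 8 overcomes the first restriction, and the proof of Theorem 9 overcomes the second.

**Lemma 7.** *Let $q\in(0,1)$ be rational and $p=q^2$. Let $m_1,\dots,m_J\ge0$ be integers given in unary, and let $\lambda_1,\dots,\lambda_J>0$ be rationals with $\lambda_{j+1}\ge2700J^3\lambda_j$. Define*
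$$E(y)=\sum_{h<j}\lambda_hm_hm_j\,p^{\,j-h}\,y_hy_j,\qquad y\in\{-1,1\}^J.$$
*In polynomial time one can construct rationals $\kappa_0$ and $\kappa_1>0$, and a CLTRP instance with optimal value $\kappa_0+\kappa_1\min_yE(y)$. The instance has speed $v=(1-q)/(1+q)$, zero processing times and no time constraints.*

*Proof. Construction.* Put $\mu=30J$, $W=2\mu\max\{1,m_1,\dots,m_J\}$ and $m_{J+1}=0$. For $1\le j\le J$, define
$$\Lambda_j=\sum_{i=j}^Jp^{\,i-j}\bigl(W+q(W+m_i+m_{i+1})\bigr),\qquad G_j=\lambda_j\Lambda_j,\qquad \Delta_j=\lambda_jm_j,$$
$$C_j=G_j/\mu,\qquad B_j=G_j+(1-p)\sum_{h<j}G_h-qC_j .$$
The clients form $2J+1$ groups:

- Group $2j-1$ lies on the right. It has $W$ *anchor* clients at depth $C_j-\Delta_j$ and $2m_j$ *optional* clients at depth $C_j+\Delta_j$.
- Group $2j$ lies on the left. It has $W$ anchor clients at depth $B_j$.
- Group $2J+1$ lies on the right. It has $W$ anchor clients at depth $\mu G_J$.

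There are $n\le4JW$ clients. We refer to the anchor clients of group $k$ jointly as anchor $k$.

Since $W\le\Lambda_j\le3JW$, we have $G_{j+1}\ge\mu^2G_j$ and $\Delta_j\le C_j/2$. It follows that $G_j/2\le B_j\le3G_j/2$. Therefore every depth in group $k+1$ is at least $\mu/3=10J$ times every depth in group $k$.

*Optimal zigzags.* By Theorem 1, take an optimal zigzag with tight turns. Suppose anchor $k$ has depth $\delta_k$ and is served at time $T_k$.

As an alternative, the server could serve this anchor first, at time $\delta_k$. It could then return to the origin and carry out the old solution $2\delta_k$ time units later. Optimality gives $W(T_k-\delta_k)\le2\delta_kn$. Hence
$$T_k\le(1+8J)\,\delta_k<\delta_{k+1}\le T_{k+1},$$
so the anchors are served in the order of their indices.

Since $q>0$, a client is served only on a leg heading to its side. The left side contains only anchors. As long as one of them is unserved, every leftward leg serves a new one, because the leg is unbounded or ends in a tight turn. In particular, the first leg heads right.

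We now argue by induction on $j\le J$. Leg $2j-1$ serves anchor $2j-1$, since otherwise the next leg would serve anchor $2j$ too early. It does not reach anchor $2j+1$, so by tightness it ends at a client of group $2j-1$. Leg $2j$ serves anchor $2j$. It ends there, because anchor $2j+1$ comes next.

Finally, leg $2J+1$ serves all remaining clients. Otherwise the following leftward leg could neither be unbounded nor end in a tight turn. Thus, for some $y\in\{-1,1\}^J$,
$$\rho_{2j-1}=C_j+y_j\Delta_j,\qquad\rho_{2j}=B_j\qquad(1\le j\le J). \tag{9}$$
Conversely, every $y$ defines a zigzag with $2J$ turns through (9). Indeed, (2) gives $\ell_k=X_k-X_{k-2}\ge\rho_k-\sum_{h\le k-2}\rho_h>0$.

*Cost.* Write $Y_j=X_{2j}$. By (2), $Y_j=B_j+q(C_j+y_j\Delta_j)+pY_{j-1}$. The choice of $B_j$ yields
$$Y_j=\sum_{h\le j}G_h+q\sum_{h\le j}p^{\,j-h}\Delta_hy_h,$$
$$Y_j-Y_{j-1}=G_j+q\Delta_jy_j-\frac{1-p}{q}\sum_{h<j}p^{\,j-h}\Delta_hy_h.$$

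By (3), anchor $1$ has delay $0$, anchor $2j$ has delay $(Y_j-B_j)/q$, and anchor $2j+1$ has delay $Y_j$. The optional clients of group $2j-1$ have delay $Y_{j-1}$ if $y_j=1$, and $Y_j$ otherwise. The total delay is therefore
$$\sum_{j=1}^J\Bigl(\tfrac Wq(Y_j-B_j)+WY_j+m_j(Y_{j-1}+Y_j)\Bigr)-\sum_{j=1}^Jm_jy_j(Y_j-Y_{j-1}).$$

Up to a constant, the first sum equals $\sum_j\Delta_j\Lambda_jy_j$. Up to a constant, the second sum equals $\sum_jm_jG_jy_j-\frac{1-p}{q}E(y)$. The linear terms cancel, because $\Delta_j\Lambda_j=m_jG_j$. By (1), the lemma holds with $\kappa_1=(1+q)(1-p)/q$. The constant $\kappa_0$ is found by evaluating any one $y$. ∎

Next we show that a partition problem with unary coefficients becomes hard when its terms are discounted at a suitable rate. We reduce from *Positive 1-in-3-SAT*, which is NP-complete [7, problem LO4]. The input is a family of $m\ge1$ three-element subsets of $\{1,\dots,\nu\}$. The question is whether some set meets each of them in exactly one element.

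The proof stores Boolean equations in the coefficients of a polynomial product by means of a Sidon set. This device is also used by Liu, Feng and Pan [8], for a lattice problem.

**Lemma 8.** *From an instance of Positive 1-in-3-SAT one can compute, in polynomial time, unary integers $D_0,\dots,D_{N-1}\ge0$ with $N\ge2$ and rationals $q,\eta>0$ with the following properties. Let $M=10^6N^3$, and let $S_z(X)=\sum_kD_kz_kX^k$ for $z\in\{-1,1\}^N$.*

1. *Any two non-zero $D_k$ differ by a factor of at most $N$.*
2. *$1-1/(20M^2)\le q<1$.*
3. *The value $\min_z|S_z(q^6)|$ is at most $\eta$ for a yes-instance, and at least $2\eta$ for a no-instance.*

*Proof.* Add a new element $0$ to every triple, obtaining sets $Q_1,\dots,Q_m$. The instance is a yes-instance if and only if there are signs $\chi_0,\dots,\chi_\nu\in\{-1,1\}$ with
$$\sum_{i\in Q_l}\chi_i=0\qquad(1\le l\le m). \tag{10}$$
This holds because we may negate all signs and so assume $\chi_0=1$.

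For $0\le i\le\nu$, let $g_i=i+(2\nu+1)i^2$, and put $g=g_\nu$. The differences $g_j-g_i$ with $i\ne j$ are pairwise distinct. Indeed, the residue modulo $2\nu+1$ determines $j-i$, and the difference then determines $j+i$. Set
$$h=3g(m+1),\qquad N=h+g+1,\qquad P=2M^2+1,\qquad H=2P(4m+1)+1,$$
$$\pi(X)=HX^{h}-2P\Bigl(1+\sum_{l=1}^m\sum_{i\in Q_l}X^{3gl-g_i}\Bigr).$$
Since $H$ and $P$ are odd, $\pi$ is irreducible over $\mathbb Q$ by Eisenstein's criterion at the prime $2$.

Define the coefficients as follows, where $j$ ranges over $0,\dots,\nu$:

- $D_k=2P$ for $k=g_j$;
- $D_k=2P$ for $k=3gl+g_j-g_i$ with $1\le l\le m$, $i\in Q_l$ and $j\ne i$;
- $D_k=H$ for $k=h+g_j$;
- $D_k=0$ otherwise.

The listed indices are pairwise distinct, and $D_{3gl}=0$ for $1\le l\le m$. Property 1 follows from $H/(2P)\le4m+2\le N$.

*Divisibility.* We claim that (10) is solvable if and only if $\pi$ divides some $S_z$.

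For signs $\chi$, let $F_\chi=\sum_j\chi_jX^{g_j}$. The coefficient of $X^{3gl}$ in $\pi F_\chi$ is $-2P\sum_{i\in Q_l}\chi_i$ for $1\le l\le m$. At every other index $k$, the coefficient is $\pm D_k$. So (10) implies $\pi F_\chi=S_z$ for some $z$.

Conversely, let $S_z=\pi F$ with $F\in\mathbb Q[X]$. Then $\deg F=g$. The only term of $\pi$ of degree at most $g$ is $-2P$. Comparing coefficients up to degree $g$ shows that $F=F_\chi$ for some signs $\chi$. The equations $D_{3gl}=0$ now give (10).

*Separation.* The absolute values of the non-leading coefficients of $\pi$ sum to $H-1$. So all complex roots $\xi$ of $\pi$ have modulus less than $1$, and they satisfy $|S_z(\xi)|\le NH$.

If $\pi$ does not divide $S_z$, the two polynomials are coprime. Their resultant $H^{N-1}\prod_{\pi(\xi)=0}S_z(\xi)$ is then a non-zero integer. In that case every root $\xi$ satisfies
$$|S_z(\xi)|\ge(NH)^{-2N}=:3\eta .$$

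*Choice of $q$.* We have $\pi(1)=1$. For $0<X\le1-1/H$ we have $\pi(X)<X^{h-1}(HX-H+1)\le0$. So we can apply bisection to $\pi(q^6)$ on $[1-1/H,1]$.

After polynomially many steps, this yields a rational $q\in[1-1/H,1)$ with $|q^6-\xi|\le\eta/(N^2H)$ for some root $\xi\in(0,1)$ of $\pi$. Property 2 holds because $H\ge20M^2$. Since $|S_z'|\le N^2H$ on $[0,1]$, we have $|S_z(q^6)-S_z(\xi)|\le\eta$ for every $z$. This gives property 3. ∎

**Theorem 9.** *If the clients are slow and $v$ is part of the input, then the CLTRP is NP-hard, even with zero processing times and no time constraints.*

*Proof.* Take the data of Lemma 8, and let $p=q^2$ and $J=3N$. Then $1-p\le1/(10M^2)$ and $p^{3N}\ge1/2$.

We represent each sign $z_k$ by a triple of variables in Lemma 7. For $0\le k<N$, put $\Gamma_k=M^{3k}$ and
$$(m_{3k+1},m_{3k+2},m_{3k+3})=D_k\,(M,\ M+1,\ 1),$$
$$(\gamma_{3k+1},\gamma_{3k+2},\gamma_{3k+3})=\Bigl(\frac{\Gamma_k}{M},\ \frac{\Gamma_k}{p},\ \frac{M\Gamma_k+1}{p^2}\Bigr).$$
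Let $\lambda_j=p^{2j}\gamma_j$. Then $\lambda_{j+1}/\lambda_j\ge Mp^4/2\ge M/4\ge2700J^3$, so Lemma 7 applies.

With $\beta_j=m_jp^j$ and $\alpha_j=\gamma_j\beta_j$, we have $E(y)=\sum_{h<j}\alpha_h\beta_jy_hy_j$. Put $e_k=D_kp^{3k+1}$. On triple $k$, the coefficients are
$$\alpha=e_k\bigl(\Gamma_k,\ (M+1)\Gamma_k,\ M\Gamma_k+1\bigr),\qquad\beta=e_k\bigl(M,\ (M+1)p,\ p^2\bigr).$$

Call triple $k$ *coherent* if its variables are $(z_k,-z_k,z_k)$ for a sign $z_k$. Summing over a coherent triple gives
$$\sum\alpha_jy_j=e_kz_k,\qquad\sum\beta_jy_j=\phi\,e_kz_k,\qquad\text{where }\phi=(1-p)(M-p). \tag{11}$$
Note that $0<\phi\le1/(10M)$.

Let $y$ minimize $E$. Triples with $D_k=0$ do not affect $E$, so we may take them to be coherent. We show by downward induction on $k$ that all other triples are coherent too.

Let $D_k>0$, and assume that all later triples are coherent. By property 1, $\sum_ie_i\le2N^2e_k\le Me_k$. Define
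$$u=\frac1{e_k\Gamma_k}\sum_{h\le3k}\alpha_hy_h,\qquad w=\frac1{e_k}\sum_{j>3k+3}\beta_jy_j .$$
The values $\alpha_h$ of an earlier triple $i$ sum to at most $3M\Gamma_ie_i\le3\Gamma_ke_i/M^2$. Hence $|u|\le3/M\le1/10$. By (11), also $|w|\le\phi M\le1/10$.

Write $(y',y'',y''')$ for triple $k$. In $E/(e_k^2\Gamma_k)$, the variables $y'$ and $y'''$ are multiplied by
$$(M+1)p\,y''+p^2y'''+Mu+w$$
and
$$(M+1)p^2y''+p^2y'+p^2u+(M+1/\Gamma_k)\,w,$$
respectively. In each expression, the first two terms together have the sign of $y''$ and absolute value at least $Mp^2\ge M/2$. The last two terms have total absolute value at most $(M+2)/10<M/2$. Flipping a single variable cannot decrease $E$, so $y'=y'''=-y''$. This completes the induction.

When all triples are coherent, the terms of $E$ within a triple do not depend on $z$. By (11), the remaining terms sum to
$$\phi\sum_{i<k}e_ie_kz_iz_k=\frac\phi2\Bigl(p^2S_z(q^6)^2-\sum_ke_k^2\Bigr).$$
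Hence $\min E=\kappa+\frac12\phi p^2\min_zS_z(q^6)^2$, where $\kappa$ is computable in polynomial time. By Lemmas 7 and 8, the optimal value of the CLTRP instance is at most
$$\kappa_0+\kappa_1\bigl(\kappa+\tfrac12\phi p^2\eta^2\bigr)$$
if and only if we started from a yes-instance. ∎

The reduction uses exponentially large positions and a speed that depends on the instance. It does not establish strong NP-hardness, nor hardness for a fixed speed.

### 5.2 General processing times

With processing times, every fixed speed is hard. As in the classical hardness proofs for scheduling with release dates [9], and in [1, Theorem 17], clients that arrive at regular intervals cut the schedule into bins. Here there are no time constraints, so the objective alone has to keep the server in place.

**Theorem 10.** *For every fixed rational $v>0$, the CLTRP with general processing times is strongly NP-hard, even without time constraints.*

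*Proof.* We reduce from 3-Partition, which is strongly NP-complete [7]. Its input consists of integers $a_1,\dots,a_{3m}\in(B/4,B/2)$ with sum $mB$. The question is whether they can be split into $m$ sets of sum $B$. Put
$$Z=3m^2B+1,\qquad U=\lceil Z(1+m/v)\rceil,\qquad\Theta=3m^2B+Z\sum_{j=1}^{m-1}jB+UmB.$$
We create three kinds of clients:

- For each $i$, one *item* at the origin with processing time $a_i$.
- For $1\le j<m$, a class of $Z$ *markers* at position $vjB$ with processing time $0$.
- $U$ *long* clients at the origin with processing time $\Theta+1$.

For fixed $v$, all numbers are polynomial in $m$ and $B$. We ask for a solution of value at most $\Theta+(\Theta+1)U(U+1)/2$.

Given a 3-partition, the server stays at the origin. It processes the sets one after another, serves marker class $j$ at time $jB$, and finishes with the long clients. The items contribute at most $3m^2B$, so the bound is met.

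Conversely, consider a solution that meets the bound, and let the first long client start at time $T$. The long clients contribute at least $UT+(\Theta+1)U(U+1)/2$. An item or marker served after a long client would contribute more than $\Theta$, so this does not happen. Therefore $T=mB+I$, where $I\ge0$ is the time before $T$ that is not spent on processing.

Until time $T$, the server stays within distance $I$ of the origin. So a marker $a$ of class $j$ is served at time $t(a)=jB-I/v+\zeta_a$ with $\zeta_a\ge0$. Substituting into the bound gives
$$Z(1+1/v)I+\sum_a\zeta_a\ \le\ UI-Z(m-1)I/v+\sum_a\zeta_a\ \le\ 3m^2B\ <\ Z.$$
Hence $(1+1/v)I<1$, and every class $j$ contains a marker $a$ with $\zeta_a<1$.

The total size of the items served before this marker is an integer in $[t(a)-I,\,t(a)]$. This interval is contained in $(jB-1,\,jB+1)$, so the total size equals $jB$. These prefixes of the item order yield a 3-partition. ∎

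## 6 Conclusion

Every entry marked open in the table of Golak, Fliedner and Sörensen [1] now has a polynomial algorithm or a hardness proof. For the CLTRP with zero processing times, fast clients admit a polynomial algorithm under arbitrary time windows. Slow clients, with the speed in the input, make the problem NP-hard without any time constraints.

Two finer questions about the slow case without processing times and time constraints remain: whether it is NP-hard for some fixed $v<1$, and whether it is strongly NP-hard. We also do not claim that the exponent in Theorem 6 is best possible.
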